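# One Exact Moment Is Enough: Tail-Adaptive Regret Bounds for Heavy-Tailed Linear Bandits and Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-dependent algorithms for heavy-tailed linear bandits are told the $p$-th central moment of each reward, where $p=1+\epsilon\in(1,2]$. They use this number only as an upper bound, and for noise of constant scale their guarantees grow like $T^{1/p}$ however light the tails are. We show that its exact value permits adaptation to every higher moment up to the variance. A single one-pass algorithm has regret
$$\tilde O\Big(\inf_{q\in[p,2]}d^{\frac32-\frac1q}\big(\textstyle\sum_t\mathbb E_t|\varepsilon_t|^q\big)^{\frac1q}\Big),$$
up to an additive term that is polylogarithmic in $T$. Here $d$ is the dimension and $\varepsilon_t$ is the noise. The moments of order $q>p$ are not observed and need not be finite. When the variances $\sigma_t^2$ exist, the leading term is at most $\tilde O(d\sqrt{\sum_t\sigma_t^2})$. If the reports overstate the moments by a total of $Z$, the regret grows by $\tilde O(d^{3/2-1/p}Z^{1/p})$. We prove that the dependence on $Z$ cannot be improved, that $T^{-(1-\epsilon)/2}$ is the critical per-round accuracy for $\sqrt T$ regret, and that an exact moment of order one is not enough. The upper bound extends to linear MDPs, with the optimal leading term for the transitions.

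## 1 Introduction

A learner facing heavy-tailed rewards must allow for large values that it has not yet seen. The usual protection is a bound on the central moment of some order $p=1+\epsilon\in(1,2]$, which leads to regret of order $T^{1/p}$ [4, 21]. The choice of $p$ is a commitment. A small $p$ is safe but gives a poor rate, and a large $p$ gives a guarantee that may not apply. Without further information, adapting to the true order has a polynomial cost [6, 7].

Huang, Zhong, Wang and Yang [13] introduced instance-dependent bounds for this problem. Their bandit model has a feature that their analysis does not use. The noise satisfies $\mathbb E_t|\varepsilon_t|^{p}=\nu_t^{p}$ *with equality*, and the agent observes $\nu_t$. Their bound would be the same if $\nu_t$ were only an upper bound. This suggests the following question:

> *What does the agent gain from knowing a moment exactly, rather than knowing a bound on it?*

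The gain is full adaptivity. Let $z$ be the noise clipped to $[-\tau,\tau]$. The bias of $z$ is at most $\tau^{-\epsilon}(\nu^p-\mathbb E|z|^p)$, and standard analyses discard the second term. That term is the mean of a bounded variable, so it can be estimated. When $\nu$ is exact, the difference is the part of the moment that lies beyond $\tau$. The agent can therefore measure a tail that it has never sampled.

Write $U_q=\sum_t\mathbb E_t|\varepsilon_t|^q$, and let $Z=\sum_t(\nu_t^p-\mathbb E_t|\varepsilon_t|^p)$ be the total slack of the reports. We obtain three results.

- **Linear bandits.** The algorithm Audit-UCB has leading regret $\tilde O(d^{3/2-1/q}U_q^{1/q}+d^{3/2-1/p}Z^{1/p})$ simultaneously for all $q\in[p,2]$ (Theorem 5.1). In the model of [13] we have $Z=0$. For noise of bounded variance, the guarantee thus improves from $dT^{1/p}$ to $d\sqrt T$, using the same observations.
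- **Lower bounds.** The exponent $1/q$ is optimal even if $q$ is known, the slack term is necessary, and the phenomenon disappears at $\epsilon=0$ (Theorem 5.3).
- **Linear MDPs.** The efficient algorithm Audit-LSVI has the same adaptivity in the rewards. With exact reports and bounded reward variances, it attains the leading term $\tilde O(d\sqrt{H^3K})$ that is optimal for bounded rewards (Theorem 6.1).

**Table 1.** Leading regret terms for linear bandits, without logarithmic factors.

| Algorithm | Regret | Information about the noise | Adapts to the moment order? |
|---|---|---|---|
| SAVE [25] | $d\sqrt{U_2}$ | an almost sure bound | No |
| AdaOFUL [18] | $d\sqrt{U_2}$ | the variances | No |
| Heavy-OFUL [13], Hvt-UCB [23] | $dT^{\frac1p-\frac12}\sqrt{\sum_t\nu_t^2}$ | the $p$-th moments | No |
| MED-PE [22], fixed decision set | $d^{\frac32-\frac1p}T^{\frac1p}$ | a bound on the $p$-th moments | No |
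| **Audit-UCB** | $\inf_{q\in[p,2]}d^{\frac32-\frac1q}U_q^{1/q}$ | the $p$-th moments | **Yes** |

The main technical step is a single matrix inequality that controls the noise and the clipping bias in all directions at once. It gives confidence ellipsoids whose shape records where the unexplained moment lies.

**Road Map.** Sections 2 and 3 cover related work and the models. Section 4 presents the regression method, and Sections 5 and 6 apply it. Complete proofs are in the appendices.

**Notations.** We write $p=1+\epsilon$ and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$. The Euclidean ball of radius $r$ is $\mathcal B_d(r)$, and $x_{[a,b]}$ is the projection of $x$ onto $[a,b]$. The symbol $\tilde O$ hides logarithmic factors, whose constants and exponents may depend on $\epsilon$.

## 2 Related Work

**Heavy-tailed linear bandits and MDPs.** Shao et al. [21] obtained regret $\tilde O(dT^{1/p})$. Huber regression gave instance-dependent bounds for $p=2$ [18] and for $p\le2$ [13, 23]. Tajdini et al. [22] improved the dimension factor for a fixed decision set. They also observed that the $\Omega(dT^{1/p})$ lower bound of [21], on which the MDP lower bound of [13] rests, uses a moment of order $d$. Those lower bounds therefore do not conflict with our results. In all these works the exponent of $T$ is set by the moment order given to the algorithm.

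**Adaptation to unknown tails.** Genalti et al. [6] and Genalti and Metelli [7] quantify the cost of unknown moment parameters. Our trade-off lower bound uses a hidden atom, as do theirs and that of Hadiji and Stoltz [9]. Positive results restrict the reward law, for example through its kurtosis [15] or the visibility of its tail [5]. For confidence intervals, see [10], and see [20] for variance adaptation under a known bound on a moment of order *above* two. We leave the shape of the law free and use a moment of *lower* order.

The closest idea that we know is in the KL-inf index of Agrawal et al. [2] for multi-armed bandits. It maximizes the mean over laws that are close to the empirical law and satisfy a raw moment constraint, so it implicitly accounts for the moment already seen. Its guarantees are gap-dependent. We are not aware of earlier work that derives adaptation to the moment order from an exact moment, or that prices the slack.

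**Techniques.** Capping leverage by weights comes from [12], and using a grid of caps for variance adaptation comes from [25]. Our ellipsoids have the sandwich form of [24]. Lemma A.1 is a variant of the contractive matrix Freedman inequality of Goranci et al. [8], and we prove the version we need. For MDPs we use the covering argument of [14] and the monotone, rarely updated value functions of [11]. Transition terms of the same order as ours were obtained for known rewards in [26].

## 3 Preliminaries

### 3.1 Linear Bandits with Reported Moments

**Definition 3.1 (Online regression with reported moments).** Let $\phi_t\in\mathcal B_d(1)$ and $\nu_t\in[0,\bar\nu]$ be $\mathcal F_{t-1}$-measurable. Let $y_t=\langle\phi_t,\theta^*\rangle+\varepsilon_t$ be $\mathcal F_t$-measurable, where $\theta^*\in\mathcal B_d(B)$ and
$$\mathbb E_t\varepsilon_t=0,\qquad \zeta_t:=\nu_t^p-\mathbb E_t|\varepsilon_t|^p\ge0 .$$
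The agent knows $\epsilon\in(0,1]$, $B$, $\bar\nu$ and $T\ge2$, and observes $(y_t,\nu_t)$ after $\phi_t$. It does not observe the *slack* $\zeta_t$. The reports are *exact* if every $\zeta_t$ is zero.

In the bandit problem the agent chooses $\phi_t$ from a compact set $\mathcal D_t\subseteq\mathcal B_d(1)$, which may depend on the past. Its regret is
$$\mathrm{Regret}(T)=\sum_t\max_{\phi\in\mathcal D_t}\langle\phi-\phi_t,\theta^*\rangle.$$
With exact reports this is the model of [13], together with a known cap $\bar\nu$ that affects only our additive term. We put $L=\bar\nu+B$.

Our bounds are stated through the quantities
$$\rho_\tau(x)=\min\Big\{\frac{x^2}{\tau},\frac{|x|^p}{\tau^\epsilon}\Big\},\qquad c_t(\tau)=\mathbb E_t\rho_\tau(\varepsilon_t)+\frac{\zeta_t}{\tau^\epsilon},\qquad \mathcal K_T=\inf_{\tau>0}\Big\{d\tau+\sum_{t\le T}c_t(\tau)\Big\}.$$
Each $c_t$ is nonincreasing in $\tau$. For $q\in[p,2]$ we have $\rho_\tau(x)\le|x|^q\tau^{1-q}$. The choice $\tau=(U_q/d)^{1/q}+(Z/d)^{1/p}$ then gives
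$$\mathcal K_T\le2d^{1-\frac1q}U_q^{\frac1q}+2d^{1-\frac1p}Z^{\frac1p}.\tag{1}$$

### 3.2 Linear MDPs with Reported Moments

**Definition 3.2.** Consider an episodic MDP with horizon $H$, a finite action set $\mathcal A$ and known features $\phi(s,a)\in\mathcal B_d(1)$.

- The mean rewards are $r_h=\langle\phi,\theta_h^*\rangle\in[0,1]$, with $\|\theta^*_h\|\le B$ and $B\ge1$.
- For every bounded $f$, the transitions satisfy $\mathbb P_hf=\langle\phi,\mu_h[f]\rangle$ with $\|\mu_h[f]\|\le\sqrt d\|f\|_\infty$.
- At step $h$ of episode $k$, the agent receives a reward $R_{k,h}$ and a report $\nu_{k,h}$. The report is determined by the history up to $(s_{k,h},a_{k,h})$. Given that history, the reward noise $\varepsilon_{k,h}$ and the report satisfy Definition 3.1.

We write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$ and $\mathbb V_hf=\mathbb P_hf^2-(\mathbb P_hf)^2$. The regret is $\mathrm{Regret}(K)=\sum_k(V_1^*-V_1^{\pi^k})(s_{k,1})$.

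## 4 Audited Regression

Set
$$J=\lceil\log_2T\rceil+1,\quad\kappa=2d\log(1+2T^2),\quad\iota=\log\frac{2J^2(d+1+T)}{\delta},\quad\tau_0=L(96J\sqrt\kappa)^{1/\epsilon}.$$
We run one estimator for each *level* $\eta\in\{2^{-j}:0\le j<J\}$ and each *threshold* $\tau\in\{2^j\tau_0:0\le j<J\}$. The pair $(\eta,\tau)$ is suppressed in the notation.

To allow rare updates, round $t$ uses only the first $n(t)$ observations. A schedule is *admissible* if $n(t)$ is $\mathcal F_{t-1}$-measurable, $n(1)=0$, $n(t+1)\in\{n(t),t\}$, and $\Sigma_{t-1}\preceq2\Sigma_{n(t)}$ at every level. The schedule $n(t)=t-1$ is admissible.

**Algorithm 1 (Audited regression).** For each $(\eta,\tau)$ let $\beta=8\tau\iota$, and maintain
$$\Sigma_t=\eta I+\sum_{i\le t}w_i\phi_i\phi_i^\top,\qquad\theta_t=\Sigma_t^{-1}\sum_{i\le t}x_i(m_i+z_i),$$
$$A_t=\beta+\sum_{i\le t}\alpha_i,\qquad M_t=\beta\eta\Sigma_t+\sum_{i\le t}\alpha_ix_ix_i^\top,\qquad b_t(\phi)=\big(A_t\,\phi^\top\Sigma_t^{-1}M_t\Sigma_t^{-1}\phi\big)_+^{1/2}.$$
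In round $t$:

1. Let $I_t(\phi)$ be the intersection of $[-B,B]$ with the intervals $\langle\phi,\theta_{n(t)}\rangle\pm b_{n(t)}(\phi)$ over all $(\eta,\tau)$. If this is empty, use $[-B,B]$.
2. Given $\phi_t$, write $I_t(\phi_t)=[m_t-\omega_t,m_t+\omega_t]$. Observe $y_t$ and $\nu_t$.
3. For each $\eta$, set $w_t=\min\{1,\eta/\|\phi_t\|^2_{\Sigma_{t-1}^{-1}}\}$ and $x_t=w_t\phi_t$.
4. For each $\tau$, set
$$z_t=(y_t-m_t)_{[-\tau,\tau]},\qquad\alpha_t=\frac{(\nu_t+\omega_t)^p-|z_t|^p}{\tau^\epsilon}+\frac{z_t^2}{\tau}.$$

We call $\alpha_t$ the *audit*. Its first term compares the reported moment with the observed one and covers the clipping bias. Its second term covers the sampling error. A single audit can be negative, and cancellation across rounds is what keeps the intervals short.

**Theorem 4.1.** Under Definition 3.1, run Algorithm 1 with an admissible schedule. With probability at least $1-\delta$, we have $\langle\phi,\theta^*\rangle\in I_t(\phi)$ for all $t\le T$ and $\phi\in\mathcal B_d(1)$, the intersection in Step 1 is never empty, and
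$$\sum_{t\le T}\omega_t\le200J\sqrt\kappa\,\inf_{\tau>0}\Big\{\kappa\iota(\tau+\tau_0)+\sum_{t\le T}c_t(\tau)\Big\}=\tilde O\big(\sqrt d\,\mathcal K_T+Ld^{\frac32+\frac1{2\epsilon}}\big).$$

The proof, in Appendix A, places the audit and the clipped error in a $2\times2$ matrix whose conditional mean is positive semidefinite. Matrix concentration then gives the ellipsoids. To sum their widths, we bound the total influence of one observation on all later predictions.

## 5 Linear Bandits

### 5.1 Algorithm Description

**Algorithm 2 (Audit-UCB).** Run Algorithm 1 with $n(t)=t-1$, and play a vector $\phi_t\in\mathcal D_t$ that maximizes the upper endpoint of $I_t(\phi)$.

The algorithm stores $O(d^2\log^2T)$ numbers. For finite decision sets, a round costs $O(d^2|\mathcal D_t|\log^2T)$ operations.

### 5.2 Regret Analysis

**Theorem 5.1.** With probability at least $1-\delta$, Audit-UCB has regret $\tilde O(\sqrt d\,\mathcal K_T+Ld^{3/2+1/(2\epsilon)})$. In particular, simultaneously for all $q\in[p,2]$,
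$$\mathrm{Regret}(T)=\tilde O\Big(d^{\frac32-\frac1q}U_q^{\frac1q}+d^{\frac32-\frac1p}Z^{\frac1p}+Ld^{\frac32+\frac1{2\epsilon}}\Big).$$

*Proof.* On the event of Theorem 4.1, the best mean in $\mathcal D_t$ is at most $m_t+\omega_t$, and the mean of $\phi_t$ is at least $m_t-\omega_t$. So the regret is at most $2\sum_t\omega_t$. Now apply (1). ∎

**Remark 5.2.** Suppose the reports are exact.

- At $q=2$ the leading term is $d\sqrt{\sum_t\sigma_t^2}$, although the agent does not know whether the variances exist. This matches the $\Omega(d\sqrt T)$ lower bound for standard Gaussian noise [16, Chapter 24], where the reports are constant.
- At $q=p$, Hölder's inequality gives $U_p^{1/p}\le T^{1/p-1/2}\sqrt{\sum_t\nu_t^2}$. So our leading term is smaller than that of [13] by a factor of at least $d^{1/p-1/2}$ on every instance.
- The additive term is large when $\epsilon$ is small. For $L=O(1)$, it is the horizon below which the bound $d^{3/2-1/p}T^{1/p}$ of [22] exceeds $T$.

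Our lower bounds hold already for $d=1$, $\mathcal D_t=\{0,1\}$, $B=4$ and $\bar\nu=2$. Action $0$ always returns $0$. An instance consists of the reward law of action $1$ and a constant report for it. We write $\mathrm{Reg}$ for expected regret.

**Theorem 5.3.** Fix any algorithm.

**(a) The exponents are optimal.** For each $q\in[p,2]$ there is an instance with exact reports and $\mathbb E|\varepsilon|^q\le2$ on which $\mathrm{Reg}\ge T^{1/q}/6$.

**(b) The slack has a price.** Let $\zeta\in(0,1]$ and $16\le M\le(\zeta T/9)^{1/p}$. There are instances $P_-$ and $P_+$ such that
$$\mathrm{Reg}(P_-)>\frac M{12}\qquad\text{or}\qquad\mathrm{Reg}(P_+)\ge\frac{\zeta T}{72M^\epsilon}.$$
The instance $P_-$ has Rademacher noise and slack $\zeta$. The instance $P_+$ has exact reports, variance at most $1+8\zeta M^{2-p}$, and $\mathcal K_T=O(\sqrt T+(\zeta T)^{1/p})$.

**(c) Order one is not enough.** Let $\epsilon=0$ and $T\ge32$. For some $\sigma\ge1$ there is an instance with exact reports and variance at most $\sigma^2$ on which $\mathrm{Reg}\ge T^{1/10}\cdot\sigma\sqrt T/12$.

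Suppose the slack term $(\zeta T)^{1/p}$ dominates $\sqrt T$. Part (b) says that beating it by a factor $x$, even on Rademacher noise, costs a factor of order $x^\epsilon$ on an instance with exact reports. It also locates the accuracy needed for variance adaptation.

**Corollary 5.4 (Critical accuracy).** Suppose every slack is at most $\zeta\le1$, and let $\Lambda=\zeta T^{(1-\epsilon)/2}$.

- If $\Lambda\le1$, Audit-UCB has leading regret $\tilde O(d\sigma\sqrt T)$ whenever the variances are at most $\sigma^2$, for any unknown $\sigma\ge1$.
- If $\Lambda\ge81$, then for every algorithm there are $\sigma\ge1$ and an instance with variance at most $\sigma^2$ on which $\mathrm{Reg}\ge\Lambda^{1/4}\cdot\sigma\sqrt T/216$.

Both results are proved in Appendix B.

## 6 Linear MDPs

### 6.1 Algorithm Description

For each $h$, run Algorithm 1 on $(\phi_{k,h},R_{k,h},\nu_{k,h})_{k\le K}$ with $T=K$ and confidence $\delta/H$. All copies share one schedule. Episode $k$ is an *update* if $k=1$, or if $\det\Sigma_{k-1,h}>2\det\Sigma_{n(k-1),h}$ for some step and level. At an update $n(k)=k-1$, and otherwise $n(k)=n(k-1)$.

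**Algorithm 3 (Audit-LSVI).** Set $Q_h^0\equiv H$ and $V^k_{H+1}\equiv0$, and write $V_h^k=\max_aQ_h^k(\cdot,a)$. In episode $k$, with $n=n(k)$:

1. If $k$ is not an update, keep $Q^k=Q^{k-1}$. Otherwise, for $h=H,\dots,1$, set
$$\hat\mu_{k,h}=\Sigma_{n,h}^{-1}\sum_{i\le n}x_{i,h}V^k_{h+1}(s_{i,h+1})\quad\text{at each level},$$
$$F_h^k=\max I_{k,h}(\phi)+\min_\eta\big\{\langle\phi,\hat\mu_{k,h}\rangle+\gamma_{n,h}\sqrt\eta\,\|\phi\|_{\Sigma_{n,h}^{-1}}\big\},\qquad Q_h^k=\big(\min\{Q_h^{k-1},F_h^k\}\big)_{[0,H]}.$$
2. Follow the greedy policy $\pi^k$, and pass the observations to Algorithm 1.

The radius $\gamma_{n,h}$ is computed from past data. Let $\bar r_{k,h}=(m_{k,h}+\omega_{k,h})_{[0,1]}$, and define the residuals and widths
$$e_{k,h}=\bar r_{k,h}+V^k_{h+1}(s_{k,h+1})-V^k_h(s_{k,h}),$$
$$\Delta_{k,h}=\min\big\{H,\;2\omega_{k,h}+2\gamma_{n(k),h}\min_\eta\sqrt\eta\,\|\phi_{k,h}\|_{\Sigma^{-1}_{n(k),h}}\big\}.$$
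Put $\ell=\log(4HJ^2(d+1+K)\tau_0/\delta)$ and $\Gamma=C'd^2HJ^3\kappa\ell$. Then
$$W_n=H^3\ell+\sum_{k\le n}\sum_h\Delta_{k,h},\qquad\gamma_{n,h}=C\Big(\sqrt{\ell\textstyle\sum_{k\le n}e_{k,h}^2}+\sqrt{\Gamma HW_n}+\Gamma H\Big),$$
where $C$ and $C'$ are large absolute constants.

### 6.2 Computational Complexity

Each update after the first more than doubles the product of the $HJ$ determinants. The logarithm of each determinant grows by at most $\kappa/2$ in total, so there are at most $HJ\kappa$ updates. One evaluation of $Q_h^k$ therefore costs $\tilde O(d^3H)$, and the whole run costs $\tilde O(d^4|\mathcal A|H^3K)$. All estimates have closed forms.

### 6.3 Regret Bound

Let $U_q$ and $Z$ now be sums over both $k$ and $h$. As in [13], we measure the randomness of the transitions by
$$\mathcal V=\frac1K\sum_k\mathbb E^{\pi^k}\Big[\sum_h[\mathbb V_hV^*_{h+1}](s_h,a_h)\,\Big|\,s_1=s_{k,1}\Big].$$

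**Theorem 6.1.** Under Definition 3.2, with probability at least $1-2\delta$, Audit-LSVI satisfies, simultaneously for all $q\in[p,2]$,
$$\mathrm{Regret}(K)=\tilde O\Big(\sqrt d\,(dH)^{1-\frac1q}U_q^{\frac1q}+\sqrt d\,(dH)^{1-\frac1p}Z^{\frac1p}+d\sqrt{H\mathcal VK}+d^5H^4+LHd^{\frac32+\frac1{2\epsilon}}\Big).$$
Moreover, $\mathcal V\le2H^2$.

The proof is in Appendix C.

**Remark 6.2.** With exact reports and reward variances $O(1)$, the leading term is $\tilde O(d\sqrt{H^3K})$. This is optimal even for deterministic rewards [27].

The MDP model of [13] differs from ours. There the moments are not reported. They are linear in $\phi$ with an unknown coefficient, and a higher moment has a known bound. We use neither assumption. Knowing that coefficient is one way to obtain exact reports, and a constant upper bound is always a valid report.

## 7 Conclusion

An exactly known central moment of any order $p\in(1,2]$ lets an agent attain, up to an additive term, the best known regret for every order in $[p,2]$. With an inexact moment, the slow rate applies only to the slack. Our lower bounds settle the dependence on $T$ and on the slack, and the dependence on $d$ is optimal at $q=2$. We do not prove that the dimension factor is optimal for $q<2$, or that the additive term is necessary.

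## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

We use three lemmas, proved in Appendices A.2–A.4. The definition of $w_t$ gives
$$\|x_t\|^2_{\Sigma_t^{-1}}\le w_t\|\phi_t\|^2_{\Sigma_{t-1}^{-1}}\le\eta\le1.\tag{2}$$

**Lemma A.1.** Let $N_0\preceq N_1\preceq\cdots$ be positive definite $m\times m$ matrices whose increments have rank at most one. Let $N_t$ and $G_t$ be $\mathcal F_{t-1}$-measurable, with $G_t^\top N_t^{-1}G_t\preceq I$. Let $D_t$ be symmetric and $\mathcal F_t$-measurable, with $\|D_t\|\le b$ and $\mathbb E_tD_t^2\preceq b\,\mathbb E_tD_t$. Then for $\ell>0$, with probability at least $1-(m+T)e^{-\ell}$,
$$\sum_{i\le t}G_iD_iG_i^\top\succeq-b\ell N_t\qquad\text{for all }t\le T.$$

Write $f_t=\langle\phi_t,\theta^*\rangle$, $\xi_t=m_t+z_t-f_t$ and $\bar\alpha_t=\mathbb E_t\alpha_t$. Let $\chi_t=\mathbb 1\{|f_t-m_t|\le\omega_t\}$, which is $\mathcal F_{t-1}$-measurable.

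**Lemma A.2.** Suppose $\chi_t=1$ and $\tau\ge L$. Then $|\alpha_t|\le\tau$, $|\xi_t|\le2\tau$, and
$$\mathbb E_t(\alpha_t\pm\xi_t)^2\le7\tau\,\mathbb E_t(\alpha_t\pm\xi_t),\tag{3}$$
$$0\le\bar\alpha_t\le4c_t(\tau)+8(L/\tau)^\epsilon\omega_t.\tag{4}$$

**Lemma A.3.** The rounds can be partitioned into a set $\mathcal J_0$ with $|\mathcal J_0|\le\kappa$ and one set $\mathcal J_\eta$ for each level, so that at level $\eta$ and for every $i$,
$$|\mathcal J_\eta|\le\frac{2\kappa}\eta,\qquad\sum_{t\in\mathcal J_\eta}\|\phi_t\|^2_{\Sigma_{n(t)}^{-1}}\le2\kappa,\qquad\sum_{t\in\mathcal J_\eta:\,n(t)\ge i}\big(x_i^\top\Sigma_{n(t)}^{-1}\phi_t\big)^2\le4\eta.$$

Lemma A.3 is an online counterpart of the $\sqrt d$ bound on the amplification of bias in [17].

**Concentration.** Fix $(\eta,\tau)$. We apply Lemma A.1 with $b=7\tau$, $\ell=\iota$ and
$$N_t=\begin{pmatrix}1&0\\0&\eta\Sigma_t\end{pmatrix},\qquad G_t=\begin{pmatrix}1&0\\0&x_t\end{pmatrix}\in\mathbb R^{(d+1)\times2},$$
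to each of the sequences
$$D_t=\chi_t\begin{pmatrix}\alpha_t&\xi_t\\\xi_t&\alpha_t\end{pmatrix},\qquad D_t'=\chi_t(2\bar\alpha_t-\alpha_t)I_2.$$
The condition on $G_t$ is (2). The matrix $D_t$ has the fixed eigenvectors $(1,\pm1)$ with eigenvalues $\chi_t(\alpha_t\pm\xi_t)$, so its moment condition is (3). For $D_t'$, averaging (3) over the two signs gives $\mathbb E_t(2\bar\alpha_t-\alpha_t)^2=\mathbb E_t\alpha_t^2\le7\tau\bar\alpha_t$ when $\chi_t=1$. Both matrices have norm at most $3\tau$. All $2J^2$ conclusions hold together with probability at least $1-\delta$, and we work on this event.

**Coverage.** Suppose $\chi_1=\dots=\chi_t=1$, where $t\ge0$. We have $\Sigma_t(\theta_t-\theta^*)=\sum_{i\le t}x_i\xi_i-\eta\theta^*$. Since $\eta\Sigma_t\succeq\eta^2I$,
$$BN_t-\begin{pmatrix}0&\eta\theta^{*\top}\\\eta\theta^*&0\end{pmatrix}\succeq0.$$
Add this to the conclusion for $(D_i)$ and use $7\tau\iota+B\le\beta$ to obtain
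$$\begin{pmatrix}A_t&(\theta_t-\theta^*)^\top\Sigma_t\\\Sigma_t(\theta_t-\theta^*)&M_t\end{pmatrix}\succeq0.$$
The Cauchy–Schwarz inequality for this form, applied to $(1,0)$ and $(0,\Sigma_t^{-1}\phi)$, gives $|\langle\phi,\theta_t-\theta^*\rangle|\le b_t(\phi)$. The same holds at all earlier times. So every interval in the intersection defining $I_{t+1}(\phi)$ contains $\langle\phi,\theta^*\rangle$, and $\chi_{t+1}=1$. Induction proves coverage.

**Sum of widths.** Let $\bar A=\sum_{t\le T}\bar\alpha_t$ and $\Omega=\sum_{t\le T}\omega_t$. The conclusion for $(D'_i)$ gives
$$A_t\le2\beta+2\bar A,\qquad M_t\preceq2\beta\eta\Sigma_t+2\sum_{i\le t}\bar\alpha_ix_ix_i^\top.$$
Use $\omega_t\le b_{n(t)}(\phi_t)$, exchange the sums over $t$ and $i$, and apply Lemma A.3:
$$\sum_{t\in\mathcal J_\eta}\omega_t^2\le(2\beta+2\bar A)(4\beta\eta\kappa+8\eta\bar A)\le16\eta(\kappa\beta+\bar A)^2.$$
By Cauchy–Schwarz, $\sum_{t\in\mathcal J_\eta}\omega_t\le6\sqrt\kappa(\kappa\beta+\bar A)$. On $\mathcal J_0$ we use $\omega_t\le B$. Summing over levels and applying (4),
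$$\Omega\le\kappa B+6J\sqrt\kappa\Big(8\kappa\iota\tau+4\sum_tc_t(\tau)+8(L/\tau)^\epsilon\Omega\Big).$$
Since $\tau\ge\tau_0$, the coefficient of $\Omega$ on the right is at most $1/2$. Hence $\Omega\le100J\sqrt\kappa(\kappa\iota\tau+\sum_tc_t(\tau))$ for every threshold on the grid.

Now let $\tau>0$ be arbitrary. If $\tau\le T\tau_0$, some grid point lies in $[\tau,2(\tau+\tau_0)]$, and the claim follows because $c_t$ is nonincreasing. Otherwise $\Omega\le TB\le\tau$. ∎

### A.2 Proof of Lemma A.1

We use the trace-exponential method, as in [8, 19]. Rescale so that $b=1$, and put
$$X_t=-N_t^{-1/2}\Big(\sum_{i\le t}G_iD_iG_i^\top\Big)N_t^{-1/2},\quad C_t=N_t^{-1/2}N_{t-1}^{1/2},\quad\tilde G=N_t^{-1/2}G_t,\quad Y=\tilde GD_t\tilde G^\top.$$
Then $X_t=X'-Y$, where $X'=C_tX_{t-1}C_t^\top$ is $\mathcal F_{t-1}$-measurable. Both $C_t$ and $\tilde G$ have norm at most one, so $\|Y\|\le1$ and $Y^2\preceq\tilde GD_t^2\tilde G^\top$. The bound $e^{-y}\le1-y+y^2$ on $[-1,1]$ therefore gives $\mathbb E_te^{-Y}\preceq I$. The Golden–Thompson inequality [3] states that $\operatorname{tr}e^{X'-Y}\le\operatorname{tr}(e^{X'}e^{-Y})$. Thus $\mathbb E_t\operatorname{tr}e^{X_t}\le\operatorname{tr}e^{X'}$.

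Let $(v_j)$ be an orthonormal eigenbasis of $X'$, and let $u_j=C_t^\top v_j$, so that $\|u_j\|\le1$. By convexity of the exponential,
$$\exp(u_j^\top X_{t-1}u_j)\le u_j^\top e^{X_{t-1}}u_j+1-\|u_j\|^2.$$
Summing over $j$ gives
$$\operatorname{tr}e^{X'}\le\operatorname{tr}e^{X_{t-1}}+\operatorname{tr}(I-C_tC_t^\top)\le\operatorname{tr}e^{X_{t-1}}+1,$$
because $I-C_tC_t^\top=N_t^{-1/2}(N_t-N_{t-1})N_t^{-1/2}$ has rank and norm at most one.

So $\operatorname{tr}e^{X_t}+T-t$ is a nonnegative supermartingale starting at $m+T$. By Ville's inequality it stays below $e^\ell$ with the stated probability, and then $X_t\preceq\ell I$ for all $t\le T$. ∎

### A.3 Proof of Lemma A.2

Condition on $\mathcal F_{t-1}$ and drop the index $t$. Let $X=y-m=\varepsilon+(f-m)$ and $u=\nu+\omega\le L\le\tau$. Minkowski's inequality gives $\|X\|_p\le u$. Write
$$\alpha=u^p\tau^{-\epsilon}-g(z),\qquad g(z)=|z|^p\tau^{-\epsilon}-z^2/\tau\in[0,|z|].$$
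Thus $|\alpha|\le\tau$ and $|\xi|\le|z|+\omega\le2\tau$.

We have $\mathbb E\xi=\mathbb E(z-X)$ and $|X-z|=(|X|-\tau)_+\le\tau^{-\epsilon}(|X|^p-|z|^p)$. Hence $|\mathbb E\xi|\le\tau^{-\epsilon}(u^p-\mathbb E|z|^p)$, which means that
$$\mathbb E(\alpha\pm\xi)\ge\mathbb Ez^2/\tau\ge0.$$
Up to a constant, $\alpha\pm\xi$ equals $-g(z)\pm z$. Its variance is therefore at most $4\mathbb Ez^2\le4\tau\mathbb E(\alpha\pm\xi)$. Its squared mean is at most $3\tau\mathbb E(\alpha\pm\xi)$. This proves (3) and $\bar\alpha\ge0$.

Checking the cases $|X|\le\tau$ and $|X|>\tau$ shows that $\rho_\tau(X)=\tau^{-\epsilon}(|X|^p-|z|^p)+z^2/\tau$. Therefore
$$\bar\alpha=\mathbb E\rho_\tau(X)+\tau^{-\epsilon}\big[(u^p-\nu^p)+\zeta+(\|\varepsilon\|_p^p-\|X\|_p^p)\big].$$
The map $x\mapsto x^p$ is $2L^\epsilon$-Lipschitz on $[0,L]$, so the bracket is at most $\zeta+4L^\epsilon\omega$. The function $\rho_\tau$ increases with $|x|$ and satisfies $\rho_\tau(2x)\le4\rho_\tau(x)$. So
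$$\rho_\tau(X)\le4\rho_\tau(\varepsilon)+4\rho_\tau(\omega)\le4\rho_\tau(\varepsilon)+4(L/\tau)^\epsilon\omega.$$
These two bounds give (4). ∎

### A.4 Proof of Lemma A.3

Fix a level and let $l_t=w_t\|\phi_t\|^2_{\Sigma_{t-1}^{-1}}\le1$. Since $\eta\ge1/(2T)$, the elliptical potential argument [1] gives
$$\sum_tl_t\le2\sum_t\log(1+l_t)=2\log\frac{\det\Sigma_T}{\det\Sigma_0}\le\kappa.$$
A round with $w_t<1$ has $l_t=\eta$, so there are at most $\kappa/\eta$ such rounds.

Put $t$ in $\mathcal J_\eta$ for the smallest level $\eta$ at which $w_t=1$, and in $\mathcal J_0$ if there is no such level. Rounds in $\mathcal J_0$ have $w_t<1$ at level $1$, so $|\mathcal J_0|\le\kappa$. If $\eta$ is not the smallest level, rounds in $\mathcal J_\eta$ have $w_t<1$ at level $\eta/2$, so $|\mathcal J_\eta|\le2\kappa/\eta$. At the smallest level, $|\mathcal J_\eta|\le T\le1/\eta$.

For $t\in\mathcal J_\eta$, admissibility gives $\|\phi_t\|^2_{\Sigma_{n(t)}^{-1}}\le2l_t$. This proves the second bound.

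The schedule splits the rounds into consecutive blocks $(n,n']$ on which $n(t)=n$. By (2) and admissibility, $\Sigma_{n'}\preceq2\Sigma_{n'-1}\preceq4\Sigma_n$. Since $w_t=1$ on $\mathcal J_\eta$,
$$\sum_{t\in\mathcal J_\eta\cap(n,n']}\Sigma_n^{-1}\phi_t\phi_t^\top\Sigma_n^{-1}\preceq\Sigma_n^{-1}(\Sigma_{n'}-\Sigma_n)\Sigma_n^{-1}\preceq4(\Sigma_n^{-1}-\Sigma_{n'}^{-1}).$$
The last step applies $\lambda-1\le4(1-1/\lambda)$, valid on $[1,4]$, to the eigenvalues of $\Sigma_n^{-1/2}\Sigma_{n'}\Sigma_n^{-1/2}$. Over the blocks with $n\ge i$, the right side telescopes to at most $4\Sigma_i^{-1}$. The third bound now follows from (2). ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.3

**Lemma B.1.** Let $P_-$ and $P_+$ have means $-\Delta$ and $\Delta>0$ and the same report. Suppose their total variation distance is at most $\gamma$, where $\gamma\ge1/T$. Then $\mathrm{Reg}(P_-)>\Delta/(6\gamma)$ or $\mathrm{Reg}(P_+)\ge\Delta T/4$.

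*Proof.* Couple the $i$-th draws of action $1$, independently over $i$, so that they differ with probability at most $\gamma$. Use the same internal randomness in both runs. Let $N$ count the plays of action $1$ under $P_-$, and suppose $\mathrm{Reg}(P_-)=\Delta\mathbb EN\le\Delta/(6\gamma)$.

The event $\{N\ge i\}$ is independent of the $i$-th pair. So the runs differ with probability at most $\gamma\mathbb EN\le1/6$. Markov's inequality gives $\Pr(N>T/2)\le1/3$. Thus, with probability at least $1/2$, the run under $P_+$ plays action $0$ at least $T/2$ times. ∎

**Part (a).** Let $P_\pm$ return $\pm T^{1/q}$ with probability $\gamma=1/T$, and $0$ otherwise. The laws are mirror images, so their exact reports agree. Their $q$-th central moments are at most $1+T^{1-q}\le2$. Apply Lemma B.1 with $\Delta=T^{1/q-1}$.

**Part (b).** Let $S$ be a Rademacher variable. Let $S_\gamma$ equal $M$ with probability $\gamma$, and $S$ otherwise. Its $p$-th central moment is
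$$\psi(\gamma)=(1-\gamma)\mathbb E|S-\gamma M|^p+\gamma(1-\gamma)^pM^p.$$
We have $\psi(0)=1$. By convexity $\mathbb E|S-\gamma M|^p\ge1$, so for $\gamma\le1/2$,
$$\psi(\gamma)\ge1-\gamma+\gamma M^p/4\ge1+\gamma M^p/8.$$
By continuity there is $\gamma\le8\zeta/M^p\le1/2$ with $\psi(\gamma)=1+\zeta$. For this $\gamma$ we have $\gamma M\le8$, and hence
$$\mathbb E|S-\gamma M|^p\le(1+\gamma^2M^2)^{p/2}\le1+8\gamma M^p.$$
It follows that $\zeta\le9\gamma M^p$, so $\gamma\ge\zeta/(9M^p)\ge1/T$.

Set $\Delta=\gamma M/2\le4$. Let $P_-$ be the law of $S-\Delta$, let $P_+$ be the law of $S_\gamma-\Delta$, and report $\nu^p=1+\zeta$ in both. Lemma B.1 gives the stated alternative.

The variance of $P_+$ is at most $1+\gamma M^2\le1+8\zeta M^{2-p}$. Bounding $\rho_\tau$ by its quadratic branch off the atom and by its $p$-th power branch on the atom gives $c_t(\tau)\le65/\tau+8\zeta\tau^{-\epsilon}$. So $\mathcal K_T=O(\sqrt T+(\zeta T)^{1/p})$.

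**Part (c).** Let $u=T^{-1/5}\le1/2$. Let $X_-$ equal $-1/u$ with probability $u^2$, and $0$ otherwise. Obtain $X_+$ by moving mass $u^4$ from $-1/u$ to $(1-u^2)/u^3$. The means are $-u$ and $0$, and both mean absolute deviations equal $2u(1-u^2)$. The variances are at most $1$ and $2/u^2$.

Shift both laws by $u/2$ and apply Lemma B.1 with $\Delta=u/2$ and $\gamma=u^4$. Either $\mathrm{Reg}(P_-)>T^{3/5}/12$, and we take $\sigma=1$, or $\mathrm{Reg}(P_+)\ge T^{4/5}/8$, and we take $\sigma=\sqrt2\,T^{1/5}$. ∎

### B.2 Proof of Corollary 5.4

Note that $\zeta T=\Lambda T^{p/2}$. If $\Lambda\le1$, then $Z^{1/p}\le\sqrt T$, and Theorem 5.1 with $q=2$ gives the claim.

If $\Lambda\ge81$, take $M=\Lambda^{1/4}\sqrt T$. Then $M\ge16$ and $M^p\le\sqrt\Lambda\,T^{p/2}\le\zeta T/9$, so Theorem 5.3(b) applies. Its first alternative gives the claim with $\sigma=1$. In its second alternative the regret is at least $\Lambda^{1-\epsilon/4}\sqrt T/72$, and the variance is at most $\sigma^2:=9\Lambda^{1+(1-\epsilon)/4}$. The ratio of the regret to $\sigma\sqrt T$ is then at least $\Lambda^{(3-\epsilon)/8}/216\ge\Lambda^{1/4}/216$. ∎

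## C Proof of Theorem 6.1

The following consequence of Lemma A.1 is an empirical form of the Bernstein inequality in [25].

**Lemma C.1.** Fix a level. Let $\xi_t$ and $v_t$ be $\mathcal F_t$-measurable and bounded by $b$ in absolute value, with $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t^2\le\mathbb E_tv_t^2$. For $\ell\ge1$, with probability at least $1-J(d+1+T)e^{-\ell}$, for all $t\le T$,
$$\Big\|\sum_{i\le t}x_i\xi_i\Big\|_{\Sigma_t^{-1}}\le9\sqrt\eta\Big(\sqrt{\ell\textstyle\sum_{i\le t}v_i^2}+b\ell\Big).$$

*Proof.* For $\tau\in\{2^jb:0\le j<J\}$ put $\alpha_t=v_t^2/\tau$. Then $\mathbb E_t(\alpha_t\pm\xi_t)^2\le4\mathbb E_tv_t^2=4\tau\mathbb E_t(\alpha_t\pm\xi_t)$. Apply Lemma A.1 with constant $4\tau$ to the matrices $D_t$ of Appendix A.1, without the indicator. Since $x_ix_i^\top\preceq\eta\Sigma_t$, the Schur complement bounds the norm by $\sqrt\eta(4\tau\ell+\sum_iv_i^2/\tau)$. Take the smallest $\tau$ on the grid that is at least $\sqrt{\sum_iv_i^2/\ell}$. ∎

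### C.1 High-Probability Events

For step $h$, let $\mathcal F_{k-1}$ be the history up to $(s_{k,h},a_{k,h})$. The schedule is admissible, because $\Sigma\succeq\Sigma'$ and $\det\Sigma\le2\det\Sigma'$ imply $\Sigma\preceq2\Sigma'$. Define
$$\xi_{k,h}[f]=f(s_{k,h+1})-[\mathbb P_hf](s_{k,h},a_{k,h}),\qquad\xi^*_{k,h}=\xi_{k,h}[V^*_{h+1}],$$
$$g_{k,h}=\big(V_h^k-V_h^{\pi^k}\big)_+(s_{k,h}),\qquad v_{k,h}=\bar r_{k,h}+V^*_{h+1}(s_{k,h+1})-V_h^k(s_{k,h}).$$

**Rewards.** Theorem 4.1 holds for all $h$ with probability at least $1-\delta$.

**A net of value functions.** On that event, $V_h^k$ is built from at most $2HJ^3\kappa$ functions of the form $\langle\phi,u\rangle+(\phi^\top S\phi)_+^{1/2}$. They are combined by a fixed arrangement of minima, maxima, projections and pairwise sums, which is $2$-Lipschitz in the supremum norm. The norms of $u$ and $S$ are bounded by a fixed polynomial in $d,H,K,\tau_0,\ell,C,C'$.

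Gridding these parameters gives a deterministic $1/K$-net $\mathcal N$ of $[0,H]$-valued functions with $\log|\mathcal N|=O(d^2HJ^3\kappa(\ell+\log(CC')))$. The constant $C$ chosen below does not depend on $C'$. We can therefore take $C'$ so large that $\log|\mathcal N|+\ell\le\Gamma$.

**Transitions.** For each step and level, apply Lemma C.1 with $b=2H$ in two ways.

- Apply it to $(\xi^*_{k,h},v_{k,h})$ with parameter $\ell$. This is allowed because $v_{k,h}-\xi^*_{k,h}$ is $\mathcal F_{k-1}$-measurable.
- Apply it to $(\xi_{k,h}[f],f(s_{k,h+1}))$ with parameter $\Gamma$, for each $f\in\mathcal N-V^*_{h+1}$.

**Scalar bounds.** For adapted $X_k\in[0,b]$ and real $\lambda$, we have $\mathbb E_ke^{\lambda X_k/b}\le\exp((e^\lambda-1)\mathbb E_kX_k/b)$. Ville's inequality with $\lambda=-1/H$ gives, for each $h$ and all $n$,
$$\sum_{k\le n}\mathbb E_kg_{k,h+1}\le\Big(1+\frac1H\Big)\sum_{k\le n}g_{k,h+1}+2H^2\ell.\tag{5}$$
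With $\lambda=1$, applied to whole episodes, it gives
$$\sum_{k,h}(\xi^*_{k,h})^2\le2\mathcal VK+H^3\ell.\tag{6}$$
Each of these fails with probability at most $e^{-\ell}$. By the choice of $\ell$, all the events above hold together with probability at least $1-2\delta$.

### C.2 Regret Analysis

Extend $\hat\mu_{k,h}$ and $F_h^k$ to all episodes by keeping them fixed between updates. Call episode $k$ *good* if $Q_h^k\ge Q_h^*$ for all $h$ and, with $n=n(k)$, at every step and level,
$$\|\hat\mu_{k,h}-\mu_h[V^k_{h+1}]\|_{\Sigma_{n,h}}\le\sqrt\eta\,\gamma_{n,h}.\tag{7}$$

**Consequences of good episodes.** Suppose episodes $1,\dots,n$ are good. For $k\le n$, reward coverage and (7) give $F_h^k\ge r_h+\mathbb P_hV^k_{h+1}\ge0$, so $Q_h^k\le F_h^k$. The same two facts bound $F_h^k$ from above. Together with $g_{k,h}\le H$, they give
$$g_{k,h}\le\Delta_{k,h}+\mathbb E_kg_{k,h+1}.$$
Sum over $k$, apply (5), and iterate over $h$ using $(1+1/H)^H\le3$:
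$$\sum_{k\le n}g_{k,h}\le6W_n\qquad\text{for every }h.\tag{8}$$

Since $V^k\ge V^*\ge V^{\pi^k}$, we have $0\le e_{k,h}-v_{k,h}\le g_{k,h+1}$. Also $v_{k,h}-\xi^*_{k,h}$ equals $(\bar r_{k,h}-r_h)-(Q_h^k-Q_h^*)$ evaluated at $(s_{k,h},a_{k,h})$, so $|v_{k,h}-\xi^*_{k,h}|\le\Delta_{k,h}+g_{k,h}$. As $g$ and $\Delta$ are at most $H$, (8) yields
$$\sum_{k\le n}(e_{k,h}-v_{k,h})^2+\sum_{k\le n}(v_{k,h}-\xi^*_{k,h})^2=O(HW_n).\tag{9}$$

**Every episode is good.** Suppose episodes $1,\dots,n$ are good, and let $k=n+1$. If $k$ is not an update, nothing changes. Otherwise we argue backwards in $h$.

Assume $V^k_{h+1}\ge V^*_{h+1}$, and let $f=V^k_{h+1}-V^*_{h+1}$. The value functions decrease with the episode, so $0\le f(s_{i,h+1})\le g_{i,h+1}$ for $i\le n$. Pick $f'\in\mathcal N-V^*_{h+1}$ within $1/K$ of $f$. By (8), $\sum_{i\le n}f'(s_{i,h+1})^2=O(HW_n)$. Now
$$\Sigma_{n,h}\big(\hat\mu_{k,h}-\mu_h[V^k_{h+1}]\big)=\sum_ix_{i,h}\xi^*_{i,h}+\sum_ix_{i,h}\xi_{i,h}[f']+\sum_ix_{i,h}\xi_{i,h}[f-f']-\eta\,\mu_h[V^k_{h+1}].$$
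In the $\Sigma_{n,h}^{-1}$-norm, the four terms are at most $\sqrt\eta$ times the following quantities:

1. $O\big(\sqrt{\ell\sum_ie_{i,h}^2}+\sqrt{\ell HW_n}+H\ell\big)$, by Lemma C.1 and (9);
2. $O(\sqrt{\Gamma HW_n}+H\Gamma)$, by Lemma C.1;
3. $2$, by (2);
4. $\sqrt d\,H$, because $\Sigma_{n,h}\succeq\eta I$.

This proves (7) for a large absolute constant $C$. Then $F_h^k\ge r_h+\mathbb P_hV^k_{h+1}\ge Q_h^*$, and so $Q_h^k\ge Q_h^*$. Both inductions are complete.

**Putting the bounds together.** By optimism and (8), $\mathrm{Regret}(K)\le6W_K$. The radii increase with $n$, so Lemma A.3 and Cauchy–Schwarz give
$$\sum_k\Delta_{k,h}\le2\sum_k\omega_{k,h}+\kappa H+4J\kappa\,\gamma_{K,h}.$$
By (6), (9) and Cauchy–Schwarz over $h$,
$$\sum_h\gamma_{K,h}=O\Big(\sqrt{\ell H\mathcal VK}+H\sqrt{\Gamma HW_K}+\Gamma H^2\Big).$$
Combining the two displays and solving the resulting quadratic inequality in $\sqrt{W_K}$,
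$$W_K=O\Big(\sum_{k,h}\omega_{k,h}+J\kappa\sqrt{\ell H\mathcal VK}+J^2\kappa^2H^3\Gamma\Big).$$
The last term is $\tilde O(d^5H^4)$. For the first term, apply Theorem 4.1 with a common $\tau$ at all steps, and then use (1) with $dH$ in place of $d$. This proves the regret bound.

Finally, $0\le\mathbb P_hV^*_{h+1}\le V_h^*\le H$. So under any policy,
$$\mathbb E\sum_h\mathbb V_hV^*_{h+1}\le\mathbb E\sum_h\big[V_h^*(s_h)^2-(\mathbb P_hV^*_{h+1})^2\big]\le2H\,\mathbb E\sum_h\big[V_h^*(s_h)-\mathbb P_hV^*_{h+1}\big]=2HV_1^*(s_1).$$
Hence $\mathcal V\le2H^2$. ∎
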